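\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}

\title{A Noise-Tolerant Quasi-Newton Algorithm with\\
Optimal Accuracy and Superlinear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper describes variants of the BFGS and L-BFGS methods for minimizing a smooth strongly convex function whose values and gradients are observed with bounded, possibly adversarial, errors. Existing theory gives linear convergence to a neighborhood whose size grows with the condition number. The proposed methods reach a gradient norm of $O(\epsilon_g)$, where $\epsilon_g$ bounds the gradient error. The constant does not depend on the condition number, the dimension, the memory, or the error in the function, and no better order is possible in general. Down to an optimality gap of optimal order, the BFGS variant converges, after an initial phase, at the linear rate of the best fixed preconditioner. If the Hessian is Lipschitz continuous, it converges to that level at the rate $\exp(-\Omega(k^2))$, from any starting point and any initial matrix. The errors need not be small or diminishing, and $\epsilon_g$ is the only problem constant that the methods require.
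\end{abstract}

\section{Introduction}

Quasi-Newton methods are preferred to the gradient method because they learn the scaling of the problem and eventually converge superlinearly. When the function and gradient contain persistent errors, the available theory shows neither benefit, and it guarantees less accuracy than the gradient method attains. In this paper we show that both the speed and the accuracy can be recovered.

We wish to solve $\min_{x\in\mathbb R^d}\phi(x)$, where $\phi$ is $m$-strongly convex and has an $M$-Lipschitz gradient. We can observe only functions $f$ and $g$ that satisfy
\begin{equation}\label{eq:errors}
|f(x)-\phi(x)|\le\epsilon_f,\qquad \|g(x)-\nabla\phi(x)\|\le\epsilon_g\qquad\forall x\in\mathbb R^d .
\end{equation}
We write $\kappa=M/m$, and denote the minimizer by $x^*$ and the optimal value by $\phi^*$.

Our starting point is the main theorem of Shi, Xie, Byrd and Nocedal \cite[Theorem 3.5]{shi}, which builds on \cite{xie}. It states that their noise-tolerant BFGS and L-BFGS methods converge linearly, at an unspecified rate and up to an additive term $2\epsilon_f$, until they enter the set
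\begin{equation}\label{eq:N1}
\mathcal N_1=\Big\{x:\ \|\nabla\phi(x)\|\le \frac{1}{\gamma^*}\max\big\{C_f\sqrt{M\epsilon_f},\ C_g\epsilon_g\big\}\Big\},
\end{equation}
after which they remain in a larger level set. The constants $C_f$ and $C_g\ge 8/(1-c_2)$ depend on the Armijo--Wolfe parameters $c_1,c_2$. The number $\gamma^*\le1$ is a lower bound on the cosine of the angle between the search direction and $-g$, valid for a fraction of the iterations. The value of $\gamma^*$ obtained in the proof deteriorates with $\kappa$, and for L-BFGS it is exponentially small in the dimension and the memory. The theorem also assumes that the line search succeeds at those iterations.

Other quasi-Newton methods for bounded errors relax the secant equation \cite{irwin,berglund}; their guarantees, too, are no better than those of first-order methods. Hamaguchi et al.\ \cite{hamaguchi} remove the dependence of the final accuracy on the function error, but assume exact gradients. A recent survey is \cite{survey}. By comparison, the gradient method reaches an optimality gap of $O(\epsilon_g^2/m)$ at the rate $1-\Omega(1/\kappa)$; see \cite{polyak}. Much more is known when there are no errors. Rodomanov \cite{rodomanov} and Jin, Jiang and Mokhtari \cite{jjm} give global complexity bounds for BFGS; see also \cite{jm}. In particular, \cite{jjm} proves a linear rate $1-\Omega(1/\kappa)$ and, for Lipschitz Hessians, a superlinear rate $(N/k)^k$ with an explicit $N$. Rates of the form $\exp(-\Omega(k^2))$ are established in \cite{greedy,kumada} for variants that use exact Hessian information. We are not aware of a superlinear rate, or a rate free of $\kappa$, for a BFGS method under \eqref{eq:errors}.

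The contributions of this work are the following.
\begin{itemize}
\item[i)] We propose BFGS and L-BFGS methods for which \eqref{eq:N1} is replaced by the smaller set $\{x:\|\nabla\phi(x)\|\le 6.5\,\epsilon_g/(1-c_2)\}$. Both $\gamma^*$ and $\epsilon_f$ disappear, the linear rates are explicit, and the line search is proved to terminate (Theorem~\ref{thm:main}). This requires a change in the algorithm, because the methods of \cite{shi} can stall at gradient norms of order $\sqrt\kappa\,\epsilon_g$ (BFGS) and $\sqrt{M\epsilon_f}$.
\item[ii)] Under the same assumptions, we show that the BFGS variant reaches a gap of $O(\epsilon_g^2/m)$ at a linear rate in which $\kappa$ is replaced by the condition number $\chi$ of the optimally preconditioned problem. With the initial matrix $mI$ this takes $O(d\log(2\kappa)+\chi\ell)$ iterations, where $\ell=\log(2+m(\phi(x_0)-\phi^*)/\epsilon_g^2)$. Restarts remove the need to know $m$.
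\item[iii)] For Lipschitz Hessians, we show that the error-free rate $(N/k)^k$ of \cite{jjm} holds, up to constants, until the gap is $O(\epsilon_g^2/m)$. We then improve it to $\exp(-\Omega(k^2/(N+d)))$ on the same range, so that the number of iterations grows only like $\sqrt\ell$ (Theorem~\ref{thm:super}).
\end{itemize}

The paper has five sections. Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:conv} establishes its accuracy and its linear rates, and section~\ref{sec:super} its superlinear rates. Section~\ref{sec:final} contains final remarks.

\section{The Algorithm}\label{sec:alg}

We fix parameters $0<c_1\le1/16$ and $1/2\le c_2<1$, a range that includes the customary values $10^{-4}$ and $0.9$, and define
\begin{equation}\label{eq:params}
\delta=1-c_2,\qquad r=\frac{4\epsilon_g}{\delta},\qquad \tau=\frac{\delta}{21}.
\end{equation}
Thus $\epsilon_g=\delta r/4\le r/8$. Let $g_k=g(x_k)$, let $B_k\succ0$ be the Hessian approximation, and let $H_k=B_k^{-1}$. The iteration is $x_{k+1}=x_k+\alpha_kp_k$. Given a pair $(s,y)$ with $s^Ty>0$, the BFGS update is
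\begin{equation}\label{eq:bfgs}
B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},\qquad
H_+=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.
\end{equation}
In L-BFGS with memory $t$, the matrix $B_0$ is a multiple of $I$. For $k\ge1$, the matrix $B_k$ is obtained by applying \eqref{eq:bfgs} with the latest $\min\{k,t\}$ pairs to $(y_{k-1}^Ty_{k-1}/s_{k-1}^Ty_{k-1})I$. We modify the classical methods in three places.

\emph{Search direction.} Let $r_k\in[r,\|g_k\|)$ be a radius, specified below. We use the ordinary direction $p_k=-H_kg_k$ if it satisfies $-g_k^Tp_k\ge r_k\|p_k\|$. Otherwise we minimize the worst case of the quadratic model over all gradients within distance $r_k$ of $g_k$:
\begin{equation}\label{eq:robust}
p_k=\arg\min_p\ \big\{g_k^Tp+r_k\|p\|+\tfrac12p^TB_kp\big\}.
\end{equation}
Since $r_k<\|g_k\|$, the minimizer is nonzero and satisfies $g_k+B_kp_k+r_kp_k/\|p_k\|=0$. Define
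\[
u_k=-B_kp_k,\qquad v_k=-g_k^Tp_k,\qquad w_k=p_k^TB_kp_k>0 .
\]
For either choice of $p_k$ we have
\begin{equation}\label{eq:dir}
\|u_k-g_k\|\le r_k,\qquad v_k\ge\max\{w_k,\ r_k\|p_k\|\}.
\end{equation}
These are the only properties of the direction used in the analysis.

\emph{Line search.} We require the steplength to satisfy
\begin{align}
U_k(\alpha_k)&\le c_1\alpha_kg_k^Tp_k &&\text{(certified Armijo condition)}\label{eq:armijo}\\
g(x_k+\alpha_kp_k)^Tp_k&\ge c_2\,g_k^Tp_k &&\text{(Wolfe condition)},\label{eq:wolfe}
\end{align}
where
\[
U_k(\alpha)=\min\Big\{f(x_k+\alpha p_k)-f(x_k)+2\epsilon_f,\ \
\tfrac\alpha2\big[g(x_k+\tfrac\alpha2p_k)+g(x_k+\alpha p_k)\big]^Tp_k+\alpha\epsilon_g\|p_k\|\Big\}.
\]
If $\epsilon_f$ is not known we set it to $+\infty$, and then no function values are used. The search is the usual bisection. It starts with the bracket $(0,\infty)$ and the trial value $\alpha=1$. A trial value that violates \eqref{eq:armijo} becomes the upper end of the bracket, and one that violates only \eqref{eq:wolfe} becomes the lower end. The next trial value is the midpoint of the bracket, or $2\alpha$ if the bracket is unbounded.

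\emph{Curvature pair.} We set
\begin{equation}\label{eq:pair}
s_k=\beta_kp_k,\qquad y_k=g_{k+1}-g_k,\qquad
\beta_k=\begin{cases}\max\{\alpha_k,\tau\}&\text{(BFGS)},\\ \alpha_k&\text{(L-BFGS)}.\end{cases}
\end{equation}
In contrast to the lengthening procedure of \cite{shi,xie}, only $s_k$ is lengthened. The gradient is not evaluated again at $x_k+s_k$.

\begin{algorithm}[ht]
\caption{Noise-Tolerant BFGS and L-BFGS Methods with Certified Descent}\label{alg}
\begin{algorithmic}[1]
\Require $f$, $g$; noise levels $\epsilon_g$ and $\epsilon_f\le+\infty$; $x_0$; $B_0\succ0$; for L-BFGS, a constant $\gamma\in[0,\frac12]$
\For{$k=0,1,2,\dots$}
\State If $\|g_k\|\le\frac32r$, stop;
\State Set $r_k=r$ (BFGS) or $r_k=\max\{r,\gamma\|g_k\|\}$ (L-BFGS);
\State Set $p_k=-H_kg_k$; if $-g_k^Tp_k<r_k\|p_k\|$, redefine $p_k$ by \eqref{eq:robust};
\State Find $\alpha_k$ satisfying \eqref{eq:armijo}--\eqref{eq:wolfe} by bisection, and set $x_{k+1}=x_k+\alpha_kp_k$;
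\State Form the pair \eqref{eq:pair}, and update $B_k$ (BFGS) or the stored pairs (L-BFGS);
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Motivation of the Three Modifications}

The ordinary direction can fail even when the Hessian approximation is exact. Let $\phi(x)=\frac12x^TAx$ with $A=\mathrm{diag}(m,M)$, and let $f=\phi$, $g=\nabla\phi-(\epsilon_g,0)^T$ and $B_0=A$. Choose $x_0$ so that $\nabla\phi(x_0)=\frac{\epsilon_g}2(1,\sqrt\kappa)^T$. Then $\nabla\phi(x_0)^TA^{-1}g_0=0$, so every nonzero step along $-H_0g_0$ increases $f$. Every gradient difference satisfies $y=As$, so the matrix never changes. The BFGS method of \cite[Algorithm 2.1]{shi} therefore stays at $x_0$, where $\|\nabla\phi(x_0)\|=\frac12\sqrt{1+\kappa}\,\epsilon_g$.

A line search that insists on not increasing $f$ can also fail. Let $\phi(x)=\frac M2\|x\|^2$ and $\phi(x_0)=\epsilon_f>0$, and let $f(x_0)=0$ and $f=\phi+\epsilon_f$ elsewhere. No step is accepted, although $\|\nabla\phi(x_0)\|=\sqrt{2M\epsilon_f}$. The second term in $U_k$ avoids this by certifying descent from gradients alone.

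The third modification concerns speed. We will see that the noise control condition of \cite{shi}, $y_k^Tp_k\ge2(1+c_3)\epsilon_g\|p_k\|$, holds automatically with $c_3=1$. This makes $s_k^Ty_k$ reliable. However, the error in $y_k$ may point along a direction of curvature $m$ and raise the curvature of $B_k$ in that direction by about $\epsilon_g^2/s_k^Ty_k$, which can be of order $M$. The bound $\beta_k\ge\tau$ ensures that this contribution is paid for by the negative term of the same BFGS update (Lemma~\ref{lem:absorb}).

\medskip\noindent\textit{Remark 1.}
Each modification has precedents. Worst-case models over a set of gradients are used in nonsmooth quasi-Newton methods \cite{yu}, and over an error ball, with the identity metric, in \cite{sharifi}. Testing sufficient decrease through gradients is the idea of the approximate Wolfe conditions \cite{hager}. Keeping $s^Ty/s^TBs$ from becoming large is one aim of the damped updates in \cite{albaali}.

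\medskip\noindent\textit{Remark 2.}
The solution of \eqref{eq:robust} is $-(B_k+\lambda I)^{-1}g_k$, where $\lambda>0$ solves $\lambda\|(B_k+\lambda I)^{-1}g_k\|=r_k$. The left side increases from $0$ to $\|g_k\|$, so the work is comparable to that of a trust-region subproblem. It is incurred only when the ordinary direction fails the test in step~4.

\section{Convergence Analysis}\label{sec:conv}

The following two assumptions are those of \cite{shi}. They are in force in the rest of the paper.

\begin{assumption}\label{as:convex}
The function $\phi$ is $m$-strongly convex and $\nabla\phi$ is $M$-Lipschitz continuous, with $0<m\le M$.
\end{assumption}

\begin{assumption}\label{as:errors}
The observations $f$ and $g$ satisfy \eqref{eq:errors}.
\end{assumption}

\noindent\textit{Notation.} Let $K\le\infty$ be the iteration at which Algorithm~\ref{alg} stops, and set $x_k=x_K$ for $k>K$. We write $\|x\|_W^2=x^TWx$ and
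\[
\Delta_k=\phi(x_k)-\phi^*,\qquad z_k=\alpha_kp_k,\qquad \tilde y_k=\nabla\phi(x_{k+1})-\nabla\phi(x_k).
\]
Note that $\|y_k-\tilde y_k\|\le2\epsilon_g$. We drop the subscript when only one iteration is involved.

We first show that every iteration decreases the true objective and yields a usable pair. The bounds \eqref{eq:mM} are those of \cite[Lemma 3.3]{shi}; we include a short proof.

\begin{lemma}\label{lem:step}
At every iteration $k<K$ of either variant, the line search terminates, and
\begin{gather}
y_k^Tp_k\ge\delta v_k\ge4\epsilon_g\|p_k\|,\qquad
\tfrac12\,y_k^Tp_k\le\tilde y_k^Tp_k\le\tfrac32\,y_k^Tp_k,\label{eq:curv}\\
\Delta_k-\Delta_{k+1}\ge c_1\alpha_kv_k\ge\frac{c_1\delta}{2M}\,\frac{v_k^2}{\|p_k\|^2},\label{eq:dec}\\
y_k^Tz_k\ge\tfrac23m\|z_k\|^2,\qquad \|y_k\|^2\le2M\,y_k^Tz_k,\label{eq:mM}\\
\min\{\|u_k\|^2,\|g_k\|^2\}\ge\tfrac{2}{11}m\Delta_k.\label{eq:ubig}
\end{gather}
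\end{lemma}

\begin{proof}
The function $h(\alpha)=\nabla\phi(x+\alpha p)^Tp$ is continuous and increases to $+\infty$. By \eqref{eq:params} and \eqref{eq:dir}, it differs from $g(x+\alpha p)^Tp$ by at most
\begin{equation}\label{eq:line}
\epsilon_g\|p\|\le\delta v/4\le v/8 .
\end{equation}
In particular $h(0)\le-7v/8$, so there are $0<a<b$ with $h(a)=-6v/16$ and $h(b)=-5v/16$. If \eqref{eq:armijo} fails at $\alpha$, then $h(\alpha)+2\epsilon_g\|p\|>-c_1v$, so $h(\alpha)>-5v/16$ and $\alpha>b$. If \eqref{eq:wolfe} fails at $\alpha$, then $h(\alpha)<-c_2v+v/8\le-6v/16$, so $\alpha<a$. The bracket thus always contains $[a,b]$. Hence neither the doubling nor the halving can continue forever.

The first part of \eqref{eq:curv} follows from \eqref{eq:wolfe} and \eqref{eq:line}. It gives $|(y-\tilde y)^Tp|\le2\epsilon_g\|p\|\le\frac12y^Tp$, which is the second part.

Since $h$ is increasing, $\phi(x+\alpha p)-\phi(x)\le\frac\alpha2[h(\alpha/2)+h(\alpha)]$. So both terms in $U_k(\alpha)$ are upper bounds on $\phi(x+\alpha p)-\phi(x)$, and \eqref{eq:armijo} gives the first inequality in \eqref{eq:dec}. The second follows from $\alpha M\|p\|^2\ge\tilde y^Tp\ge\delta v/2$.

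By \eqref{eq:curv}, $y^Tz\ge\frac23\tilde y^Tz\ge\frac23m\|z\|^2$. Also $2\epsilon_g\|z\|\le\tilde y^Tz\le M\|z\|^2$, so $2\epsilon_g\le M\|z\|$. The standard inequality $\|\tilde y\|^2\le M\tilde y^Tz$ can be written as $\|\tilde y-\frac M2z\|\le\frac M2\|z\|$. Hence $\|y-\frac M2z\|\le\frac M2\|z\|+2\epsilon_g$, and squaring gives
\[
\|y\|^2-My^Tz\le2M\epsilon_g\|z\|+4\epsilon_g^2\le4M\epsilon_g\|z\|\le My^Tz .
\]

Finally, $\|g_k\|>\frac32r$ implies $r_k\le\frac23\|g_k\|$ and $\epsilon_g\le\frac1{12}\|g_k\|$. Therefore $\|\nabla\phi(x_k)\|\le\frac{13}{12}\|g_k\|\le\frac{13}4\|u_k\|$, and \eqref{eq:ubig} follows from $\|\nabla\phi(x_k)\|^2\ge2m\Delta_k$.
\end{proof}

With $\bar\alpha=v/(M\|p\|^2)$, the interval in this proof satisfies $b-a\ge\bar\alpha/16$ and $b\le\kappa\bar\alpha$. The line search therefore uses $O(1+\log\kappa+|\log\bar\alpha|)$ trial values.

To study the BFGS variant we use the potential function of Byrd and Nocedal \cite{tool} with a weight matrix $W\succ0$, as in \cite{jjm,rodomanov}:
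\[
\psi_W(B)=\tr(W^{-1}B)-\log\det(W^{-1}B)-d\ \ge0 .
\]
From \eqref{eq:bfgs} and the identity $\det B_+=(s^Ty/s^TBs)\det B$ we obtain
\begin{equation}\label{eq:psi}
\psi_W(B_{k+1})-\psi_W(B_k)=\frac{\|y_k\|_{W^{-1}}^2}{s_k^Ty_k}-q_k-\log\frac{y_k^Tp_k}{\beta_kw_k},
\qquad\text{where } q_k=\frac{\|u_k\|_{W^{-1}}^2}{w_k}.
\end{equation}
The next lemma is the key to the fast rates. It shows that the noise in the first term of \eqref{eq:psi} is absorbed by half of the second, however ill conditioned $W$ and $B_k$ may be.

\begin{lemma}\label{lem:absorb}
Consider an iteration $k<K$ of the BFGS variant. Suppose that $W\succeq\lambda I$ with $\lambda>0$, that $\|\tilde y_k\|_{W^{-1}}^2\le\Lambda\,\tilde y_k^Tz_k$, and that $\|u_k\|_{W^{-1}}^2\ge21r^2/\lambda$. Then
\[
\frac{\|y_k\|_{W^{-1}}^2}{s_k^Ty_k}\le3\Lambda+\frac{q_k}2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:curv} and $\beta\ge\alpha$,
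\[
\|y\|_{W^{-1}}^2\le2\Lambda\,\tilde y^Tz+\frac{8\epsilon_g^2}\lambda\le3\Lambda\,s^Ty+\frac{\delta^2r^2}{2\lambda}.
\]
By \eqref{eq:curv}, \eqref{eq:dir} and $\beta\ge\tau$, we have $s^Ty\ge\tau\delta w=\delta^2w/21$. So the last term, divided by $s^Ty$, is at most $21r^2/(2\lambda w)\le q/2$.
\end{proof}

We now convert such a bound into a linear rate, without reference to angles. As in \cite{jjm}, the determinant is controlled through the Wolfe condition.

\begin{lemma}\label{lem:linear}
Consider the BFGS variant, and let $k\le K$ and $\nu>0$. Suppose that for all $j<k$,
\[
\frac{\|y_j\|_{W^{-1}}^2}{s_j^Ty_j}\le2+\frac{q_j}2\qquad\text{and}\qquad\|u_j\|_{W^{-1}}^2\ge\nu\Delta_j .
\]
Then $\Delta_k\le\exp\big(-\frac16c_1\delta\nu\,[k-\psi_W(B_0)]\big)\Delta_0$.
\end{lemma}

\begin{proof}
Let $\xi_j=\alpha_j/q_j$. Since $y_j^Tp_j\ge\delta w_j$, the increment \eqref{eq:psi} is at most $2-q_j/2+\log(\beta_j/\delta)$. If $\beta_j=\tau$, this is at most $2-\log21<-1$. If $\beta_j=\alpha_j$, it equals
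\[
2+\Big(\log q_j-\frac{q_j}2\Big)+\log\frac{\xi_j}\delta\ \le\ 1+\log\frac{2\xi_j}\delta\ \le\ -1+\frac{6\xi_j}\delta,
\]
where we used $\log q-q/2\le\log2-1$ and $\log x\le3x-2$. In both cases the increment is at most $-1+6\xi_j/\delta$. Summing and using $\psi_W(B_k)\ge0$, we get
\[
\sum_{j<k}\xi_j\ge\frac\delta6\,[k-\psi_W(B_0)] .
\]
By \eqref{eq:dec}, $\Delta_j-\Delta_{j+1}\ge c_1\alpha_jw_j=c_1\xi_j\|u_j\|_{W^{-1}}^2\ge c_1\nu\xi_j\Delta_j$. Hence $\Delta_{j+1}\le\exp(-c_1\nu\xi_j)\Delta_j$, and the result follows.
\end{proof}

To state the main result we need a notion of preconditioned condition number. Let $P\succ0$ and $\chi\ge1$. We call $(P,\chi)$ \emph{admissible} if, for all $x,x'$ in the level set $\mathcal L=\{x:\phi(x)\le\phi(x_0)\}$,
\begin{equation}\label{eq:adm}
[\nabla\phi(x)-\nabla\phi(x')]^T(x-x')\ \ge\ \max\Big\{\|x-x'\|_P^2,\ \frac1\chi\|\nabla\phi(x)-\nabla\phi(x')\|_{P^{-1}}^2\Big\}.
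\end{equation}
For $\phi\in C^2$ this holds if $P\preceq\nabla^2\phi\preceq\chi P$ on $\mathcal L$. The pair $(mI,\kappa)$ is always admissible, so this is not an additional assumption, but $\chi$ can be far smaller than $\kappa$. For a quadratic one can take $\chi=1$. For $\phi(x)=\phi_0(Dx)$ with $D$ nonsingular, one can take the condition number of $\phi_0$, whatever $D$ is.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:convex} and \ref{as:errors} hold, and let $\{x_k\}$ be generated by Algorithm~\ref{alg}. Then every line search terminates, $\{\phi(x_k)\}$ is nonincreasing, and the following statements hold.
\begin{itemize}
\item[(a)] If $\epsilon_g>0$, then $K<\infty$ for both BFGS and L-BFGS, and
\[
\|\nabla\phi(x_K)\|\le\frac{13\,\epsilon_g}{2(1-c_2)},\qquad \Delta_K\le\frac{2r^2}m .
\]
\item[(b)] For all $k\le K$,
\[
\Delta_k\le\exp\Big(-\frac{c_1\delta}{33\kappa}\,[k-\psi_{MI}(B_0)]\Big)\Delta_0\quad\text{(BFGS)},\qquad
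\Delta_k\le\Big(1-\frac{c_1\delta\gamma_t}{11\kappa}\Big)^k\Delta_0\quad\text{(L-BFGS)},
\]
where $\gamma_t=\max\{\gamma^2,\ [2(t+1)(3\kappa)^{t+1}]^{-1}\}$.
\item[(c)] For BFGS, every admissible pair $(P,\chi)$, and all $k\ge0$,
\[
\Delta_k\le\max\Big\{\exp\Big(-\frac{c_1\delta}{18\chi}\,[k-\psi_W(B_0)]\Big)\Delta_0,\ \ \frac{42r^2}m\Big\},
\qquad W=\tfrac32\chi(P+mI).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The first two assertions are contained in Lemma~\ref{lem:step}.

\emph{Part (b).} For BFGS, \eqref{eq:mM}, \eqref{eq:ubig} and $\beta_j\ge\alpha_j$ show that Lemma~\ref{lem:linear} applies with $W=MI$ and $\nu=2/(11\kappa)$.

For L-BFGS we have $s_j=z_j$. Put $\widehat m=2m/3$ and $\widehat M=2M$. By \eqref{eq:mM} and the Cauchy--Schwarz inequality, the scaled identity from which $B_k$ is built lies between $\widehat mI$ and $\widehat MI$ for $k\ge1$. Each update satisfies $\|B_+\|\le\|B\|+\widehat M$. The oblique projector $I-sy^T/s^Ty$ has norm at most $\|s\|\|y\|/s^Ty\le\sqrt{3\kappa}$, so each update also satisfies $\|H_+\|\le3\kappa\|H\|+1/\widehat m$. Therefore
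\[
\|B_k\|\|H_k\|\le(t+1)\widehat M\cdot\frac{2(3\kappa)^t}{\widehat m}=2(t+1)(3\kappa)^{t+1},
\]
and this is trivially true for $k=0$. Since $w\ge\|p\|^2/\|H_k\|$ and $w\ge\|u\|^2/\|B_k\|$, \eqref{eq:dir} and \eqref{eq:ubig} give
\[
\frac{v^2}{\|p\|^2}\ge\max\Big\{\gamma^2\|g_k\|^2,\ \frac{\|u\|^2}{\|B_k\|\|H_k\|}\Big\}\ge\frac2{11}\gamma_tm\Delta_k .
\]
The bound now follows from \eqref{eq:dec}.

\emph{Part (a).} For $k<K$ we have $\|\nabla\phi(x_k)\|>r$, and hence $\Delta_k>r^2/(2M)$. By (b), $K$ is finite if $r>0$. Whenever $K$ is finite, $\|\nabla\phi(x_K)\|\le\frac32r+\epsilon_g\le\frac{13}8r$, and so $\Delta_K\le\|\nabla\phi(x_K)\|^2/(2m)\le2r^2/m$.

\emph{Part (c).} Suppose that $\Delta_k>42r^2/m$. Then $k<K$, and $\Delta_j>42r^2/m$ for all $j\le k$. Let $Q=\frac12(P+mI)$, so that $W=3\chi Q$. By \eqref{eq:adm} and Assumption~\ref{as:convex}, $\phi$ is $1$-strongly convex on $\mathcal L$ in the norm $\|\cdot\|_Q$. Hence $\|\nabla\phi(x_j)\|_{Q^{-1}}^2\ge2\Delta_j$. Since $\|u_j-\nabla\phi(x_j)\|\le\frac98r$ and $Q\succeq\frac m2I$,
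\[
\|u_j\|_{Q^{-1}}\ge\sqrt{2\Delta_j}-\frac{9r}8\sqrt{\frac2m}\ge\Big(1-\frac9{8\sqrt{42}}\Big)\sqrt{2\Delta_j}\ge\sqrt{\Delta_j}.
\]
Thus $\|u_j\|_{W^{-1}}^2\ge\Delta_j/(3\chi)\ge21r^2/\lambda$ with $\lambda=\frac32\chi m$, and $W\succeq\lambda I$. Moreover $W\succeq\frac32\chi P$, so \eqref{eq:adm} gives $\|\tilde y_j\|_{W^{-1}}^2\le\frac23\tilde y_j^Tz_j$. Lemma~\ref{lem:absorb} with $\Lambda=\frac23$ now shows that Lemma~\ref{lem:linear} applies with $\nu=1/(3\chi)$.
\end{proof}

Let us read off the iteration counts, treating $c_1$ and $c_2$ as constants. By (b), BFGS with $B_0=MI$ stops after $O(\kappa\log(2+M\Delta_0/\epsilon_g^2))$ iterations. So does L-BFGS with a fixed $\gamma>0$, for every memory and dimension.

For (c), let $B_0=bI$ with $b\le m$, and assume $x_0\ne x^*$. Then $\mathcal L$ has an interior point, so \eqref{eq:adm} implies $P\preceq MI$. The eigenvalues of $W^{-1}B_0$ lie in $[b/(3\chi M),1]$, whence $\psi_W(B_0)\le d\log(3\chi M/b)$. With $\ell=\log(2+m\Delta_0/\epsilon_g^2)$, the gap $42r^2/m$ is reached within
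\begin{equation}\label{eq:count}
O\big(d\log(3\chi\kappa)+d\,|\log(b/m)|+\chi\ell\big)
\end{equation}
iterations. The algorithm does not use $P$, so this holds for the best admissible pair.

\medskip\noindent\textit{Remark 3.}
The restriction $b\le m$ can be removed by restarts of doubling length, a device used for another purpose in \cite{rodomanov}. For $n=1,2,4,\dots$, run $n$ iterations from the current point with the initial matrix $b\exp(-n/(2d))I$. Once $n\ge2d\log(b/m)$, the initial potential is at most $d\log(3\chi M/b)+n/2$. Since $\phi$ never increases, applying (c) to a single run gives \eqref{eq:count} for every $b>0$.

\medskip
The orders $\epsilon_g$ and $\epsilon_g^2/m$ in Theorem~\ref{thm:main} cannot be improved in general. The arguments are of a standard type, and we include them for completeness.

\begin{proposition}\label{prop:lower}
Let $\epsilon_g>0$, and consider a deterministic method that evaluates $f$ and $g$ and returns a point $\hat x$. Suppose that either (a) $\epsilon_f\ge\epsilon_g^2/m$ and $M\ge3m$, or (b) the method uses at most $d-2$ evaluation points. Then there is a problem satisfying Assumptions \ref{as:convex} and \ref{as:errors} for which $\|\nabla\phi(\hat x)\|\ge\epsilon_g$ and $\phi(\hat x)-\phi^*\ge\epsilon_g^2/(6m)$.
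\end{proposition}

\begin{proof}
(a) Let $\xi$ denote $m/\epsilon_g$ times the first coordinate of $x$, and let $\phi_\pm(x)=m\|x\|^2\pm(\epsilon_g^2/m)\sin\xi$. Both Hessians lie between $mI$ and $3mI$, and both functions are consistent with $f(x)=m\|x\|^2$ and $g(x)=2mx$. At any point, one of the two first partial derivatives $\epsilon_g(2\xi\pm\cos\xi)$ has modulus $\epsilon_g(2|\xi|+|\cos\xi|)\ge\epsilon_g$.

(b) Run the method on $\frac m2\|x\|^2$ without errors, and let $n$ be a unit vector orthogonal to $\hat x$ and to all evaluation points. The method receives the same answers for $\phi(x)=f(x)=\frac m2\|x\|^2+\epsilon_gn^Tx$ and $g(x)=mx$. For this function, $n^T\nabla\phi(\hat x)=\epsilon_g$.

In both cases $\nabla\phi$ is $3m$-Lipschitz, so $\phi(\hat x)-\phi^*\ge\|\nabla\phi(\hat x)\|^2/(6m)$.
\end{proof}

\section{Superlinear Convergence}\label{sec:super}

In this section we consider the BFGS variant and add the usual assumption on the Hessian.

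\begin{assumption}\label{as:hess}
The function $\phi$ is twice continuously differentiable, and $\|\nabla^2\phi(x)-A\|\le L\|x-x^*\|$ for all $x$, where $A=\nabla^2\phi(x^*)$.
\end{assumption}

For $j<K$ we have $\Delta_j>0$, and we define
\[
\sigma_j=\frac{L\sqrt{2\Delta_j}}{m^{3/2}},\qquad \eta_j=\frac r{\sqrt{m\Delta_j}},\qquad
\omega_j=\sigma_j+\eta_j,\qquad \rho_j=\frac{\Delta_{j+1}}{\Delta_j}\le1 .
\]
Here $\sigma_j$ measures the departure from a quadratic and is nonincreasing. The number $\eta_j$ measures the relative size of the noise and is nondecreasing. Fix an admissible pair $(P,\chi)$, let $W$ be as in Theorem~\ref{thm:main}(c), and put
\begin{equation}\label{eq:N}
N=1+\psi_A(B_0)+\sigma_0\Big(1+\min\Big\{\psi_{MI}(B_0)+\frac{66\kappa}{c_1\delta},\ \ \psi_W(B_0)+\frac{36\chi}{c_1\delta}\Big\}\Big).
\end{equation}
This quantity does not depend on the noise levels. With the first term in the minimum, it has the form of the constant in the error-free rate of \cite[Theorem 6.4]{jjm}. In the lemmas and proofs of this section, $O(\cdot)$ hides only absolute constants.

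\medskip\noindent\textit{Notation.} We pass to the variables $A^{1/2}(x-x^*)$ and keep the same letters. Steps are multiplied by $A^{1/2}$, gradients by $A^{-1/2}$, and $B_j$ becomes $A^{-1/2}B_jA^{-1/2}$. The formulas \eqref{eq:bfgs} and all products of a gradient with a step are unchanged. The minimizer is now $0$, and the Hessian there is $I$. We write $|\cdot|$ for the vector and operator norms in the new variables, and keep $\|\cdot\|$ for the original norm. Since $A\succeq mI$,
\begin{equation}\label{eq:scaled}
|u_j-\nabla\phi(x_j)|\le\tfrac98\eta_j\sqrt{\Delta_j},\qquad
|g(x)-\nabla\phi(x)|\le\tfrac\delta4\eta_j\sqrt{\Delta_j},\qquad
\epsilon_g\|p_j\|\le\tfrac\delta4\eta_j\sqrt{\Delta_j}\,|p_j| .
\end{equation}
Let $\mathcal B_j$ be the ball of radius $\sqrt{2\Delta_j/m}$ about the minimizer in the original norm. It contains $x_j$, $x_{j+1}$, and every $x$ with $|x|^2\le2\Delta_j$. On $\mathcal B_j$ the original Hessian differs from $A$ by at most $m\sigma_j$, and both matrices are at least $mI$. In the new variables, therefore,
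\begin{equation}\label{eq:hess}
(1+\sigma_j)^{-1}I\preceq\nabla^2\phi(x)\preceq(1+\sigma_j)I\qquad\forall x\in\mathcal B_j .
\end{equation}
Integrating along segments gives $|\nabla\phi(x)-x|\le\sigma_j|x|$ on $\mathcal B_j$ and $|\tilde y_j-z_j|\le\sigma_j|z_j|$. It also shows that $\phi(x)-\phi^*$ is within a factor $1+\sigma_j$ of $\frac12|x|^2$ on $\mathcal B_j$.

We measure the error of $B_j$ along the search direction by
\[
E_j=\min\big\{1,\ (q_j-1-\log q_j)-\log\cos^2\theta_j\big\},\qquad\text{where }
q_j=\frac{|u_j|^2}{w_j},\quad\cos\theta_j=\frac{w_j}{|u_j||p_j|},
\]
and we set $\zeta_j=\sqrt{E_j}+\omega_j$.

\begin{lemma}\label{lem:unit}
There is an absolute constant $\bar\zeta\in(0,1)$ such that, if $j<K$ and $\zeta_j\le\bar\zeta$, then $\alpha_j=\beta_j=1$, $\rho_j\le\frac14$, $\Delta_j\le|p_j|^2\le4\Delta_j$, and
\begin{equation}\label{eq:unit}
|p_j+u_j|=O(\zeta_j)|p_j|,\qquad|x_j-u_j|=O(\omega_j)|p_j|,\qquad|y_j-s_j|=O(\omega_j)|p_j| .
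\end{equation}
Moreover, $\rho_j=O(E_j+\omega_j)$ for every $j<K$.
\end{lemma}

\begin{proof}
Let $\zeta$ be small. Since $E<1$, we have $q-1-\log q\le E$ and $-\log\cos^2\theta\le E$. Hence $(q-1)^2=O(E)$ and $\tan^2\theta=O(E)$. Using $u^Tp=-w$, we get
\[
|p+u|^2=|u|^2\Big[\Big(1-\frac1q\Big)^2+\frac{\tan^2\theta}{q^2}\Big]=O(E)|u|^2 .
\]
By \eqref{eq:scaled} and \eqref{eq:hess}, $|x|=(1+O(\omega))\sqrt{2\Delta}$ and $|x-u|=O(\omega)\sqrt\Delta$. It follows that $|p|=(1+O(\zeta))\sqrt{2\Delta}$, that the first two estimates in \eqref{eq:unit} hold, and that $|x+p|=O(\zeta)|p|$. In particular, the segment from $x$ to $x+p$ lies in $\mathcal B_j$. For $\alpha\in[0,1]$, we therefore have
\[
g(x+\alpha p)^Tp=(x+\alpha p)^Tp+O(\omega)|p|^2=\big(\alpha-1+O(\zeta)\big)|p|^2 .
\]
Together with \eqref{eq:scaled}, this gives
\[
v=(1+O(\zeta))|p|^2,\qquad U_j(1)\le\big(-\tfrac14+O(\zeta)\big)|p|^2,\qquad g(x+p)^Tp=O(\zeta)|p|^2 .
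\]
Since $c_1\le\frac1{16}$ and $c_2\ge\frac12$, the first trial value $\alpha=1$ is accepted if $\bar\zeta$ is small enough. Then $s=z=p$, and $|y-s|\le\sigma|p|+\frac\delta2\eta\sqrt\Delta=O(\omega)|p|$. Also $\Delta_{j+1}\le|x+p|^2=O(\zeta^2)\Delta_j$. Thus $\rho=O(E+\omega)$, and $\rho\le\frac14$ if $\bar\zeta$ is small enough.

If $\zeta>\bar\zeta$, then $E+\omega\ge\bar\zeta^2/4$, and $\rho=O(E+\omega)$ follows from $\rho\le1$.
\end{proof}

We next show that the errors are summable, even though the relative noise $\eta_j$ grows along the iteration.

\begin{lemma}\label{lem:sum}
There is an absolute constant $\bar\eta\in(0,\frac17]$ such that, if $k<K$ and $\eta_k\le\bar\eta$, then
\[
\sum_{j<k}(E_j+\omega_j)=O(N).
\]
\end{lemma}

\begin{proof}
Until the last paragraph we use only $\eta_k\le\frac17$. It implies $\Delta_j>42r^2/m$ for $j\le k$. For $a>0$ and $\psi\ge0$ we have $\sum_{j\ge0}\min\{1,\exp(-a(j-\psi))\}\le1+\psi+1/a$. Since $\sigma_j=\sigma_0\sqrt{\Delta_j/\Delta_0}$, parts (b) and (c) of Theorem~\ref{thm:main} give
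\begin{equation}\label{eq:sigma}
\sum_{j<k}\sigma_j\le N .
\end{equation}
If $\sigma_k\ge1$, then $E_j+\omega_j\le3\sigma_j$ for all $j<k$, and we are done. Assume therefore that $\sigma_k<1$. The quantity $\Delta_j/(1+\sigma_j)$ is an increasing function of $\Delta_j$, so by \eqref{eq:hess},
\[
|\nabla\phi(x_j)|^2\ge\frac{2\Delta_j}{1+\sigma_j}\ge\frac{2\Delta_k}{1+\sigma_k}\ge\Delta_k\ge\frac{49r^2}m\qquad(j<k).
\]
Hence $|u_j|^2\ge(7-\frac98)^2r^2/m\ge21r^2/m$. By \eqref{eq:hess}, Lemma~\ref{lem:absorb} applies with the weight $A$, $\lambda=m$ and $\Lambda=1+\sigma_j$. Let $\Gamma_j$ be the increment \eqref{eq:psi} for this weight. Then
\begin{equation}\label{eq:Gamma}
\Gamma_j\le3(1+\sigma_j)-\frac{q_j}2-\log\frac{y_j^Tp_j}{\beta_jw_j}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Gamma_j\le O(\omega_j)-E_j/25\qquad(j<k).
\end{equation}

\textbf{Case 1:} $\beta=\tau$. Since $y^Tp\ge\delta w$, \eqref{eq:Gamma} gives $\Gamma\le3\sigma+3-\log21\le3\sigma-1/25$.

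\textbf{Case 2:} $\beta=\alpha$, and either $\cos\theta\le1/8$ or $\omega\ge1/32$. By \eqref{eq:curv} and \eqref{eq:hess},
\[
\frac{y^Tp}{\alpha w}\ge\frac{2|p|^2}{3(1+\sigma)w}=\frac2{3(1+\sigma)\,q\cos^2\theta}.
\]
Substituting in \eqref{eq:Gamma} and using $\log q-q/2\le\log2-1$, we get $\Gamma\le3.1+4\sigma+\log\cos^2\theta$. If $\cos\theta\le1/8$, this is at most $4\sigma-1$. If $\omega\ge1/32$, then $\Gamma+E/25\le3.2+4\sigma=O(\omega)$.

\textbf{Case 3:} $\beta=\alpha$, $\cos\theta>1/8$ and $\omega<1/32$. Here \eqref{eq:scaled} and \eqref{eq:hess} give $|u|\ge\sqrt\Delta$. By \eqref{eq:curv},
\[
2|z|^2\ge\tilde y^Tz\ge\tfrac12\delta\alpha w=\tfrac12\delta|z||u|\cos\theta ,
\]
so $|z|\ge\delta\sqrt\Delta/32$. Hence $|y-z|\le\sigma|z|+\frac\delta2\eta\sqrt\Delta\le16\omega|z|\le\frac12|z|$. Since $s=z$, it follows that
\[
\frac{|y|^2}{s^Ty}=1+O(\omega),\qquad \frac{y^Tp}{\alpha w}\ge\frac{1-16\omega}{q\cos^2\theta}.
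\]
The identity \eqref{eq:psi} now gives $\Gamma\le O(\omega)+1-q+\log q+\log\cos^2\theta\le O(\omega)-E$.

This proves \eqref{eq:claim}. Let $Z=\sum_{j<k}(E_j+\omega_j)$. Summing \eqref{eq:claim}, and using $\psi_A\ge0$ and \eqref{eq:sigma}, we obtain
\[
Z\le C_1\Big(N+\sum_{j<k}\eta_j\Big)
\]
with an absolute constant $C_1$. To bound the last sum, note that $\eta_j=\eta_{j+1}\sqrt{\rho_j}\le\frac12\eta_{j+1}+\frac12\eta_k\rho_j$. Summing this inequality and applying Lemma~\ref{lem:unit} gives
\[
\sum_{j<k}\eta_j\le\eta_k\Big(1+\sum_{j<k}\rho_j\Big)\le\eta_k(1+C_2Z)
\]
with an absolute constant $C_2$. For $\bar\eta=\min\{\frac17,1/(2C_1C_2)\}$ we conclude that $Z\le2C_1(N+1)$.
\end{proof}

Lemma~\ref{lem:sum} bounds the number of ratios $\rho_j$ that exceed $\mu^2$ by $O(N/\mu^2)$. We now replace $1/\mu^2$ by a logarithm. For this we use a second potential function, which measures on a logarithmic scale how far the eigenvalues of $B_j$ are from $1$.

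\begin{lemma}\label{lem:count}
There is an absolute constant $C_0$ with the following property. If $k<K$, $\eta_k\le\bar\eta$ and $0<\mu\le\frac12$, then the number of indices $j<k$ with $\rho_j>C_0\mu^2$ is $O((N+d)\log(1/\mu))$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Resolvents.} Let $\ii=\sqrt{-1}$. For $B\succ0$, $H=B^{-1}$ and $0<a\le1$, define
\[
R_a(B)=I-(1-\ii a)B,\qquad T_a(B)=\ii a\,BR_a(B)^{-1}=\ii a\,(H-I+\ii aI)^{-1}.
\]
Diagonalizing $B$ shows that $|R_a(B)^{-1}|\le2/a$ and that $T=T_a(B)$ satisfies
\begin{equation}\label{eq:T}
T^T=T,\qquad 0\prec\operatorname{Re}T=T^*T\preceq I,\qquad|T(H-I)|\le a .
\end{equation}
The identity $T_a(B)-T_a(B')=\ii aR_a(B)^{-1}(B-B')R_a(B')^{-1}$ gives
\begin{equation}\label{eq:Tlip}
|T_a(B)-T_a(B')|\le4|B-B'|/a .
\end{equation}

Let $n_j=p_j/|p_j|$, and let $B_j'$ be the BFGS update of $B_j$ with the ideal pair $(n_j,n_j)$. Write $n=n_j$, $\Pi=I-nn^T$ and $T=T_a(B_j)$. By \eqref{eq:bfgs}, $(B_j')^{-1}=\Pi H_j\Pi+nn^T$, and so $T_a(B_j')^{-1}=\Pi T^{-1}\Pi+nn^T$. By \eqref{eq:T}, $n^TTn\ne0$. Cramer's rule and block inversion, in an orthonormal basis that contains $n$, give
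\begin{equation}\label{eq:ideal}
\det T_a(B_j')^{-1}=(n^TTn)\det T^{-1},\qquad T_a(B_j')=T-\frac{Tnn^TT}{n^TTn}+nn^T .
\end{equation}

Let $\zeta^*\le\bar\zeta$ be a small absolute constant, chosen below. Call $j<k$ \emph{regular} if $\zeta_j\le\zeta^*$. For regular $j$, \eqref{eq:unit} gives
\begin{equation}\label{eq:reg}
|(B_j-I)n_j|=O(\zeta_j),\qquad
|B_{j+1}-B_j'|=\Big|\frac{y_jy_j^T}{s_j^Ty_j}-n_jn_j^T\Big|=O(\omega_j),
\end{equation}
and $B_{j+1}-B_j'$ has rank at most two. Finally, define
\[
J=\{j<k:\ \sigma_j\le\zeta^*\mu,\ \eta_j\le\zeta^*\mu\},\qquad F_j=|n_j^TT_\mu(B_j)n_j|\in(0,1].
\]
The set $J$ is an interval of integers, possibly empty, because $\sigma_j$ and $\eta_j$ are monotone.

\medskip\textbf{Step 2: Slow iterations.} We show that $\zeta^*$ and $C_0$ can be chosen so that
\begin{equation}\label{eq:dich}
j,\,j+1\in J\text{ both regular and }\rho_j>C_0\mu^2\quad\Longrightarrow\quad\min\{F_j,F_{j+1}\}\le0.9 .
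\end{equation}
The constants hidden in this step do not depend on $\zeta^*$ or $C_0$. Write $T=T_\mu(B_j)$, $n=n_j$ and $n'=n_{j+1}$. By Lemma~\ref{lem:unit},
\[
x_{j+1}=(p_j+u_j)+(x_j-u_j)=-(H_j-I)u_j+(x_j-u_j).
\]
So \eqref{eq:T}, \eqref{eq:unit} and $\omega_j\le2\mu$ give $|Tx_{j+1}|=O(\mu)|p_j|$. On the other hand,
\[
|x_{j+1}|^2\ge\Delta_{j+1}>C_0\mu^2\Delta_j\ge C_0\mu^2|p_j|^2/4 .
\]
Since $j+1$ is regular, \eqref{eq:unit} gives $|x_{j+1}+p_{j+1}|=O(\zeta^*)|p_{j+1}|$. Thus $n'$ is within $O(\zeta^*)$ of $-x_{j+1}/|x_{j+1}|$, and
\[
|Tn'|=O(C_0^{-1/2}+\zeta^*)\le0.1
\]
if $C_0$ is large and $\zeta^*$ is small.

Suppose that $F_j>0.9$, and let $G=T^*T$. Then $n^TGn=|Tn|^2\ge F_j^2>0.81$ and $n'^TGn'\le0.01$. Since $0\preceq G\preceq I$, the Cauchy--Schwarz inequality gives
\[
|n^Tn'|\le|n^TGn'|+|n^T(I-G)n'|\le0.1+\sqrt{0.19}<0.54 .
\]
By \eqref{eq:ideal} and the symmetry of $T$,
\[
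|n'^TT_\mu(B_j')n'|\le0.1+\frac{0.01}{0.9}+0.54^2<0.5 .
\]
By \eqref{eq:Tlip} and \eqref{eq:reg}, $F_{j+1}\le0.5+O(\omega_j/\mu)=0.5+O(\zeta^*)$. This is at most $0.9$ for small $\zeta^*$, which proves \eqref{eq:dich}. We fix $\zeta^*$ small enough that also $|(B_j-I)n_j|\le\frac12$ for regular $j$.

\medskip\textbf{Step 3: Exceptional iterations.} By Lemma~\ref{lem:sum}, only $O(N)$ indices are not regular. At a regular index we have $\sigma_j,\eta_j\le\zeta^*$. Since $\rho_j\le\frac14$, we also have $\sigma_{j+1}\le\sigma_j/2$ and $\eta_{j+1}\ge2\eta_j$. Hence only $O(\log(1/\mu))$ regular indices lie outside $J$, and
\begin{equation}\label{eq:geo}
\sum_{j\in J\text{ regular}}\omega_j\le4\zeta^*\mu .
\end{equation}

\textbf{Step 4: The potential.} Define
\[
\Phi(B)=\log|\det R_\mu(B)|-\log|\det R_1(B)|=d\log\mu+\log|\det T_\mu(B)^{-1}|-\log|\det T_1(B)^{-1}| .
\]
This is the sum, over the eigenvalues $b$ of $B$, of
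\[
\varphi(b)=\frac12\log\frac{(1-b)^2+\mu^2b^2}{(1-b)^2+b^2}\in[\log\mu,0].
\]
The function $\varphi$ decreases on $(0,1]$ and increases on $[1,\infty)$, so its total variation is at most $2\log(1/\mu)$. A modification of rank two changes the number of eigenvalues below any given level by at most two. Therefore
\begin{equation}\label{eq:any}
\Phi(B_{j+1})-\Phi(B_j)\le4\log(1/\mu)\qquad\text{for every }j<k .
\end{equation}

For regular $j$ we can say more. The eigenvalues of $I-\operatorname{Re}T_1(B)$ are $(1-b)^2/((1-b)^2+b^2)\le2(1-b)^2$. Hence $|n_j^TT_1(B_j)n_j|\ge1-2|(B_j-I)n_j|^2\ge\frac12$, and \eqref{eq:ideal} and \eqref{eq:reg} give
\[
\Phi(B_j')-\Phi(B_j)=\log F_j-\log|n_j^TT_1(B_j)n_j|\le\log F_j+O(\zeta_j^2).
\]
The derivative of $\log|\det R_a(B)|$ in a direction $D$ is $-\operatorname{Re}[(1-\ii a)\tr(R_a(B)^{-1}D)]$. This is $O(|D|/a)$ when $D$ has rank at most two. Integrating from $B_j'$ to $B_{j+1}$ gives $\Phi(B_{j+1})-\Phi(B_j')=O(\omega_j/\mu)$. Thus
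\begin{equation}\label{eq:good}
\Phi(B_{j+1})-\Phi(B_j)\le\log F_j+O(E_j+\omega_j/\mu)\qquad\text{for regular }j .
\end{equation}

We sum over the interval $J$, using \eqref{eq:good} at the regular indices and \eqref{eq:any} at the $O(N)$ others. Since $\Phi$ takes values in $[d\log\mu,0]$, Lemma~\ref{lem:sum} and \eqref{eq:geo} give
\[
\sum_{j\in J\text{ regular}}\log(1/F_j)=O\big((N+d)\log(1/\mu)\big).
\]
So only $O((N+d)\log(1/\mu))$ regular indices in $J$ have $F_j\le0.9$. By \eqref{eq:dich}, if $j<k-1$ and $\rho_j>C_0\mu^2$, then one of $j$ and $j+1$ is such an index, or is not regular, or lies outside $J$. Together with Step 3, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:super}
There is an absolute constant $C$ for which the following holds. Suppose that Assumptions \ref{as:convex}, \ref{as:errors} and \ref{as:hess} hold. Let $\{x_k\}$ be generated by the BFGS variant of Algorithm~\ref{alg} from any $x_0$ and any $B_0\succ0$, and let $N$ be given by \eqref{eq:N}. Then
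\begin{align}
\Delta_k&\le\max\Big\{\Big(\frac{CN}k\Big)^k\Delta_0,\ \ \frac{Cr^2}m\Big\}&&\text{for all }k\ge1,\label{eq:super1}\\
\Delta_k&\le\max\Big\{\exp\Big(-\frac{k^2}{C(N+d)}\Big)\Delta_0,\ \ \frac{Cr^2}m\Big\}&&\text{for all }k\ge C(N+d).\label{eq:super2}
\end{align}
\end{theorem}

\begin{proof}
Take $C\ge\bar\eta^{-2}$ and suppose that $\Delta_k>Cr^2/m$. Then $k<K$ and $\eta_k\le\bar\eta$. By Lemmas \ref{lem:unit} and \ref{lem:sum}, $\sum_{j<k}\rho_j=O(N)$. Since $\Delta_k/\Delta_0=\prod_{j<k}\rho_j$, the arithmetic--geometric mean inequality gives \eqref{eq:super1}.

Let $C_3$ be the constant hidden in the conclusion of Lemma~\ref{lem:count}, and define $\mu$ by $\log(1/\mu)=k/(2C_3(N+d))$. If $k\ge C(N+d)$ and $C$ is large enough, then $\mu\le\min\{\frac12,1/C_0\}$. By Lemma~\ref{lem:count}, at least $k/2$ of the ratios $\rho_j$ are at most $C_0\mu^2\le\mu$, and the others are at most $1$. Hence
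\[
\frac{\Delta_k}{\Delta_0}\le\mu^{k/2}=\exp\Big(-\frac{k^2}{4C_3(N+d)}\Big),
\]
which gives \eqref{eq:super2} for $C\ge4C_3$.
\end{proof}

The noise enters these bounds only through the term $Cr^2/m=16C\epsilon_g^2/((1-c_2)^2m)$, whose order is unavoidable by Proposition~\ref{prop:lower}. This level is reached within
\[
O\big(N+d+\sqrt{(N+d)\,\ell}\,\big)
\]
iterations. All but $O(N)$ of them accept the unit steplength, and each of these costs at most two gradient evaluations and one function evaluation.

\section{Final Remarks}\label{sec:final}

We have shown that bounded errors need not cost a quasi-Newton method either its accuracy or its speed. Under the assumptions of \cite{shi}, the modified BFGS and L-BFGS methods reach a gradient norm within a constant factor of $\epsilon_g$. The BFGS variant adapts to the best preconditioner and, for Lipschitz Hessians, converges superlinearly until the optimality gap is of order $\epsilon_g^2/m$.

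These results have limitations. The fast rates concern the optimality gap. Once the gap is $O(\epsilon_g^2/m)$, our analysis allows a further $O(\kappa)$ iterations, by \eqref{eq:dec}, before the stopping test on the gradient is met. The accuracy is optimal in the sense of Proposition~\ref{prop:lower}; if the function values are very accurate and $d$ of them can be spent on each gradient, finite differences may do better. The certified Armijo condition relies on convexity. Lastly, we have not optimized the constants or tested the methods numerically.

\end{document}
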